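# Approximate Completeness of Partition and Wavefront Bounds on Data Movement without Recomputation

Claude

*Autonomous unpublished manuscript*

## Abstract

The data movement lower bounds produced by the IOLB tool rest on three lemmas: $K$-partitioning, the minimum wavefront, and decomposition into sub-computations. When such a bound falls short of the best known schedule, it is not clear whether the lemmas were applied poorly or are too weak. We prove converses to these lemmas in the red-white pebble game, which forbids recomputation. The converses concern the best bounds that the lemmas yield on arbitrary subgraphs, with partition numbers and wavefronts evaluated exactly.

There are three main results. (1) On every computation graph with $n$ vertices, the best bound for a cache of size $S$ is met within a factor $O(\log n)$ by a schedule for a cache of size $O(S\log n)$. For bounded degree, a cache of size $(1+\varepsilon)S+O(1)$ suffices. (2) The logarithmic factor in data movement is necessary, even for degree two and a cache of size $S^{5/4}$. (3) The factor disappears once a partition may also limit the number of marked vertices in each part. The resulting bound $\mathcal B_S$ on the minimum number $R_S$ of non-compulsory loads satisfies $R_{8S}/10\le\mathcal B_S\le R_S$ on every graph. These are existence results, and they give no efficient algorithm.

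## 1 Introduction

A lower bound on data movement tells a programmer when to stop looking for a better schedule. Olivry, Langou, Pouchet, Sadayappan and Rastello [14] automated the derivation of such bounds for affine programs. Their tool, IOLB, works on the computational directed acyclic graph (CDAG) of a program. It splits the CDAG into subgraphs, bounds each one by a partition or a wavefront argument, and adds the results.

They present the tool as an environment for proofs, and its rules are sound. This suggests the question one asks of any proof system: **if a computation needs many loads under every schedule, can partitioning, wavefronts and decomposition always prove it?** A fourth cause of cache misses, invisible to all three lemmas, could in principle exist. Matching upper bounds for individual kernels do not rule this out.

We show that the three lemmas are complete up to logarithmic factors, and that a logarithmic loss is unavoidable. We then identify what is missing. If the partition lemma may also limit how many vertices of a chosen *marked* set fall in each part, the lemmas become complete up to constant factors.

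Table 1 compares the best derivable bound for a cache of size $S$ with the best schedule for a larger cache. Here $n$ is the number of vertices and $0<\varepsilon\le1$. Recomputation is forbidden throughout.

| Lemmas | CDAGs | Cache of the schedule | Loads / bound | Result |
|---|---|---|---|---|
| wavefront, decomposition | bounded degree | $(1+\varepsilon)S+O(1)$ | $O(\log n+1/\varepsilon)$ | Cor. 4.3 |
| all three | all | $O(S\log n)$ | $O(\log n)$ | Thm. 4.4 |
| all three | a family of degree 2 | up to $S^{5/4}$ | $\Omega(\log n)$ | Thm. 6.3 |
| all three, with marks | all | $8S$ | at most $10$ | Thm. 5.6 |
| all three, with marks | all | $(2+\varepsilon)S+O(1)$ | $O(1/\varepsilon^2)$ | Thm. 5.6 |
| all three, with marks | all | $O(S/\varepsilon^2)$ | at most $1+\varepsilon$ | Thm. 5.6 |

*Table 1. Summary of results.*

These results are about the lemmas in their exact form. A tool must still choose subgraphs and estimate their partition numbers and wavefronts. This distinction matters: we give an affine program that needs $\Theta(N^3)$ loads with a cache of size $7N^2$, and for which the estimates used by IOLB can prove only $O(N^2)$.

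Section 2 explains the ideas informally, and Section 3 defines the model and the derivable bounds. Section 4 proves the converses for the three lemmas, and Section 5 those for marked partitions. Section 6 contains the negative results. Sections 7 and 8 discuss earlier work and open questions.

## 2 Overview of Approach

**Elementary examples.** A *stack* of height $\ell$ is a chain
$$a_1\to\dots\to a_\ell\to c_\ell\to\dots\to c_1$$
together with the edges $a_k\to c_k$. All the $a_k$ are live at once, so the wavefront lemma gives $\ell-S$ loads. For $S\ge14$ the partition lemma gives nothing beyond the input (Lemma 6.1).

Now take the update `A[i] = A[i] * C[t]` for $0\le t,i<N$, the first example of [14]. Partitioning gives about $N^2/S$ loads when $N$ is much larger than $S$. Yet one schedule reloads only the $N$ entries of `C`, so wavefronts of disjoint subgraphs prove at most $N$ non-compulsory loads (Lemma 3.7).

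The examples suggest a division of labor. Wavefronts measure *how many values* must leave the cache, and partitions measure *how often* these values come back. Our proofs make this precise.

**General approach.** We assume that the lemmas prove only a small bound, and we build a schedule.

1. A small wavefront bound provides a narrow topological order. We cut that order at the point where the *provable bound* is halved, and recurse. The depth of this recursion is the source of the logarithm (Sec. 4).
2. To avoid the recursion, we mark a smallest set of values whose spilling leaves a narrow order. A marked partition divides the CDAG into pieces of width $O(S)$. Repairing each piece gives another set of values to spill. Since the first set was smallest, it cannot have been much larger than the provable bound (Sec. 5).
3. To show that the logarithm is needed without marks, we connect many small stacks through a few shared vertices. These vertices force loads at logarithmically many scales, but each of them can serve only one subgraph of a decomposition (Sec. 6).

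## 3 Foundations

### 3.1 CDAG and I/O complexity

Fix a CDAG $G=(V,E)$ with $n$ vertices. Its inputs $I$ are its sources, and every input has a successor. The cache size $S$ is an integer larger than every in-degree. The parameters $K,M,T,U$ are positive integers. *Bounded degree* refers to both in-degree and out-degree.

The red-white pebble game [14] uses at most $S$ red pebbles at a time and has three moves.

- *Load:* put a red pebble on a vertex that has a white one.
- *Compute:* put a red and a white pebble on a vertex that has no white pebble and whose predecessors are all red.
- *Discard:* remove a red pebble.

A game ends when every vertex is white, and its cost is its number of loads. The I/O complexity $Q_S(G)$ is the minimum cost when the inputs start white.

For any DAG $H$, let $R_S(H)$ be the minimum cost when no vertex starts white. Exchanging the first load of each input with a compute move shows that
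$$Q_S(G)=|I|+R_S(G).$$
So $R_S$ counts the non-compulsory loads. We omit the graph from the notation when it is $G$.

**Definition 3.1 (In-set, ordered partition).** The in-set $\mathrm{In}(P)$ consists of the vertices outside $P$ that have a successor in $P$. An *ordered partition* of a vertex set is a sequence of disjoint parts covering it, with no edge from a later part to an earlier one.

**Definition 3.2 (Wavefront, width).** For a prefix $A$ of a topological order, the wavefront $\mathrm{live}(A)$ consists of the vertices of $A$ that have a successor outside $A$. The *width* $w(H)$ is the minimum of $\max_A|\mathrm{live}(A)|$ over the topological orders of $H$.

We use two immediate facts. Restricting an order to a subgraph only removes vertices from its wavefronts. Also, if $w(H)<K$, then $H$ can be executed with $K$ red pebbles and no load, by keeping exactly the live vertices red.

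### 3.2 The three lemmas

For a set $J$ of sources of $H$, let $h_K(H,J)$ be the least number of parts in an ordered partition of $V(H)\setminus J$ whose in-sets all have size at most $K$.

**Lemma 3.3 (Partition and wavefront [11, 6], [14, Secs. 3.2 and 6.1]).** *For every subgraph $H$ of $G$, every set $J$ of sources of $H$, and every $T$,*
$$R_S(H)\ge T\,\big(h_{S+T}(H,J)-1\big)-|J|,\tag{P}$$
$$R_S(H)\ge w(H)-S.\tag{W}$$

A vertex of $H$ is *may-spill* if it has two successors in $H$, or both a predecessor and a successor in $H$.

**Lemma 3.4 (Decomposition [14, Sec. 4.1]).** *If the subgraphs $H_1,\dots,H_k$ of $G$ have pairwise disjoint may-spill sets, then $R_S(G)\ge\sum_i R_S(H_i)$.*

This lemma is stated in [14] for induced subgraphs, although the Cholesky derivation there also drops edges. We allow edges to be dropped, and the proof is unchanged. Restrict an optimal game to $H_i$. A vertex without successors needs no load, and a source with one successor can be computed just before that successor. Only loads of may-spill vertices remain.

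**Definition 3.5 (Derivable bounds).** $\mathcal L_S$ is the largest sum obtained by choosing subgraphs as in Lemma 3.4 and applying (P) or (W) to each. $\mathcal W_S$ is the largest sum obtained from (W) on vertex-disjoint induced subgraphs:
$$\mathcal W_S=\max_{P_1,\dots,P_k\ \text{disjoint}}\ \sum_{i}\big(w(G[P_i])-S\big).$$

The empty family is allowed, so $0\le\mathcal W_S\le\mathcal L_S\le R_S$. The corresponding bound on $Q_S$ is $|I|+\mathcal L_S$. Nested decompositions give nothing more, because may-spill sets shrink when passing to a subgraph.

For $P\subseteq V$, write $\mathcal W(P)=\mathcal W_S(G[P])$. By definition this function is monotone, is superadditive on disjoint sets, and satisfies
$$w(G[P])-S\le\mathcal W(P)\le|P|.\tag{1}$$

### 3.3 Spill sets

**Definition 3.6 (Spill set).** A set $F$ is a *$K$-spill set* of $H$ if some topological order of $H$ satisfies $|\mathrm{live}(A)\setminus F|<K$ for every prefix $A$. The least size of such a set is $\varphi_K(H)$.

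**Lemma 3.7.**

*(a) $\mathcal W_S\le\varphi_S$, and $\varphi_K\le R_K$ for all $K\ge S$.*

*(b) If all in-degrees and out-degrees are at most $d$, then $R_{K+d}\le d\,\varphi_K$.*

*(c) For every ordered partition $(P_i)$ of $V$,*
$$\varphi_K\le\Big|\bigcup_i\mathrm{In}(P_i)\Big|+\sum_i\varphi_K(G[P_i]).$$

*Proof.* (a) If $F$ is a $K$-spill set, restricting its order to $P$ gives
$$w(G[P])<K+|P\cap F|.\tag{2}$$
Taking $K=S$ and summing over disjoint sets proves the first claim. For the second, let $F$ be the set of vertices loaded in an optimal game with $K$ pebbles. Just before a compute move, at most $K-1$ vertices are red, and they include every live vertex outside $F$.

(b) Follow the order of a smallest $K$-spill set $F$. Keep each vertex outside $F$ red while it is live, and load a vertex of $F$ separately for each use. This takes at most $(K-1)+d+1$ pebbles and $d|F|$ loads.

(c) Let $F$ be the union of the in-sets and of a smallest $K$-spill set of each part. Concatenate the corresponding orders. A vertex outside $F$ has all its successors in its own part, so it is live only while that part is being executed. At any time, fewer than $K$ such vertices are live. ∎

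## 4 A Converse for the Three Lemmas

### 4.1 Wavefronts and decomposition

**Lemma 4.1 (Halving).** *If $\mathcal W(P)>0$, then $P$ has an ordered partition $(A,\{v\},B)$ with $\mathcal W(A),\mathcal W(B)\le\mathcal W(P)/2$. Moreover, there is a set $X(P)\subseteq A\cup\{v\}$ of size at most $\mathcal W(P)+S+1$ that contains the tail of every edge between two of these parts.*

*Proof.* Take an order that attains $w(G[P])$. Let $A\cup\{v\}$, ending in $v$, be its shortest prefix on which $\mathcal W$ exceeds $\mathcal W(P)/2$, and let $B$ be the rest. Minimality bounds $\mathcal W(A)$, and superadditivity bounds $\mathcal W(B)$. Put $X(P)=\mathrm{live}(A)\cup\{v\}$, with the wavefront taken in $G[P]$. Its size is bounded by (1). ∎

**Theorem 4.2.** *For every CDAG and every $U$,*
$$\varphi_{S+U}\le\Big(\big\lceil\log_2(1+n/U)\big\rceil+\frac{2(S+1)}{U}\Big)\,\mathcal W_S .$$

*Proof.* Start from $V$ and apply Lemma 4.1 recursively to every piece with $\mathcal W(P)\ge U$. A piece at depth $t$ has $\mathcal W(P)\le2^{-t}\mathcal W_S$, so splits occur only at depths with $2^t\le\mathcal W_S/U$. There are at most $\lceil\log_2(1+n/U)\rceil$ such depths. Singletons are never split, so depth $t$ has at most $2^t$ splits, and the total number of splits is at most $2\mathcal W_S/U$.

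The pieces at one depth are disjoint, so their values $\mathcal W(P)$ sum to at most $\mathcal W_S$. Hence $\sum|X(P)|$, taken over all splits, is at most the right-hand side of the theorem.

The final pieces form an ordered partition of $V$ whose in-sets lie in $\bigcup X(P)$. By (1), each has width less than $S+U$. Lemma 3.7(c) concludes. ∎

Together with $\mathcal W_S\le\varphi_S$, this shows that sums of wavefronts approximately determine how many values must be spilled. For bounded degree, Lemma 3.7(b) turns this into a statement about loads.

**Corollary 4.3.** *If all in-degrees and out-degrees are at most $d$, then*
$$R_{S+U+d}\le d\,\Big(\big\lceil\log_2(1+n/U)\big\rceil+\frac{2(S+1)}{U}\Big)\,\mathcal W_S .$$

### 4.2 Arbitrary degree

When degrees are large, a spilled value may be reloaded many times. We control these reloads with one application of (P) at each depth of the recursion. This is the only converse that needs to drop edges.

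**Theorem 4.4.** *Let $L=\lceil\log_2(1+n/S)\rceil$. For every CDAG,*
$$R_{2(L+1)S}\le11\,L\,\big(|I|+\mathcal L_S\big).$$

*Proof.* Put $\Phi=|I|+\mathcal L_S$. We build a tree of pieces with root $V$, in which the children of a piece form an ordered partition of it. A piece is *active* if $\mathcal W(P)\ge S$, and is a leaf otherwise. For a child $C$ of $P$, write $\partial C=\mathrm{In}(C)\cap P$.

*Building one level.* Suppose some piece at the current depth is active, so that $S\le\mathcal W_S$. By superadditivity, at most $\mathcal W_S/S$ pieces at this depth are active. Apply Lemma 4.1 to each, and let $X$ be the union of their sets $X(P)$. Then $|X|\le3\mathcal W_S$.

Let $H$ be $G$ without the edges that enter $X$. Its set of sources is $J=I\cup X$. The right-hand side of (P) for $H$, $J$ and $T=S$ is at most $\mathcal L_S$. So $V\setminus J$ has an ordered partition $(Y_1,\dots,Y_h)$ in $H$ with $|\mathrm{In}_H(Y_i)|\le2S$ and
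$$Sh\le\mathcal L_S+|I|+|X|+S\le5\Phi .$$

Give each active piece $P=A\cup\{v\}\cup B$ the children
$$A,\quad\{v\},\quad B\cap I,\quad B\cap Y_1,\ \dots,\ B\cap Y_h .$$
Since $B$ is disjoint from $X$, every edge entering $B$ survives in $H$. These sets therefore form an ordered partition of $P$. Each child $C$ has $\mathcal W(C)\le\mathcal W(P)/2$.

*Cost of one level.* The sets $\partial A$ and $\partial(B\cap I)$ are empty, and $|\partial\{v\}|<S$. A vertex of $\partial(B\cap Y_i)$ lies either in $X(P)$ or in $B\setminus Y_i$, so it lies outside $Y_i$. Thus
$$\partial(B\cap Y_i)\subseteq\mathrm{In}_H(Y_i)\cap P .$$
In particular, every child has $|\partial C|\le2S$. Because the active pieces are disjoint, summing over all their children gives
$$\sum_C|\partial C|\le2Sh+\mathcal W_S\le11\Phi .$$

*The schedule.* Active pieces occur at no more than $L$ depths. Traverse the tree depth first, taking children in order. On entering a piece $C$ other than the root, load $\partial C$ and keep it red until $C$ is finished. This costs at most $11L\Phi$ loads and holds at most $2LS$ pebbles.

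When a leaf $C$ is reached, every $u\in\mathrm{In}(C)$ is red. Indeed, $u$ belongs to $\partial C'$, where $C'$ is the first piece on the path from the root to $C$ that does not contain $u$. By (1), $w(G[C])<2S$. So $2S$ further pebbles execute $C$ without any load, and they are then discarded. ∎

## 5 Marked Partitions

### 5.1 The lower bound

The proof of (P) cuts an execution after every $T$ loads. Expansion and path routing arguments [2, 15] instead cut it after a fixed number of chosen vertices have been computed. We make both kinds of cuts.

**Definition 5.1 (Marked partition).** For a set $F\subseteq V$ of *marked* vertices, let $h(K,F,M)$ be the least number of parts in an ordered partition of $V$ in which every part $P$ satisfies $|\mathrm{In}(P)|\le K$ and $|P\cap F|\le M$. Define
$$\mathcal M_S=\sup_{F,T,M}\ T\Big(h(S+T,F,M)-1-\frac{|F|}{M}\Big),\qquad \mathcal B_S=\max(\mathcal M_S,\mathcal W_S).$$

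Taking $F=\emptyset$ shows that $\mathcal M_S\ge0$. Marked vertices play a role similar to the set $J$ in (P). The difference is that they keep their incoming edges, and with them all constraints on the order of execution.

**Lemma 5.2.** $\mathcal M_S\le R_S$.

*Proof.* Cut an optimal game after every $T$-th load and after every $M$-th computation of a marked vertex. This gives at most $1+R_S/T+|F|/M$ segments. The sets computed in these segments form an ordered partition, with at most $M$ marked vertices in each part. A vertex in the in-set of a part is either red when the segment begins or loaded during it. So each in-set has size at most $S+T$. ∎

### 5.2 From bounds to schedules

The first part of an ordered partition of $V$ has an empty in-set. By the definition of $\mathcal M_S$, for all $F,T,M$ there is therefore an ordered partition $(P_i)$ of $V$ with
$$|\mathrm{In}(P_i)|\le S+T,\qquad|P_i\cap F|\le M,\qquad\sum_i|\mathrm{In}(P_i)|\le(S+T)\Big(\frac{\mathcal M_S}{T}+\frac{|F|}{M}\Big).\tag{3}$$

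**Lemma 5.3.** *For all $K,T,M$,*
$$R_{S+T+M+K}\le(S+T)\Big(\frac{\mathcal M_S}{T}+\frac{\varphi_K}{M}\Big).$$

*Proof.* Mark a smallest $K$-spill set and take the partition (3). For each part in turn, load its in-set and keep it red while the part is executed. By (2) the part has width less than $K+M$, so $K+M$ further pebbles execute it without any other load. ∎

It remains to bound the size of a spill set without a logarithmic factor. We first treat graphs whose width is already small.

**Lemma 5.4.** *If $w(H)<c$, then $\varphi_{S+U}(H)\le c\,\mathcal W_S(H)/U$.*

*Proof.* Take an order that attains $w(H)$, and divide it greedily into intervals
$$C_1,\{v_1\},\dots,C_k,\{v_k\},C_{k+1}.$$
Here $C_i\cup\{v_i\}$ is the shortest initial interval of the remaining vertices that induces a subgraph of width at least $S+U$. The process stops when no such interval exists. Every $C_i$ then induces a subgraph of width less than $S+U$.

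The sets $C_i\cup\{v_i\}$ are disjoint, so $kU\le\mathcal W_S(H)$. The tail of an edge between two intervals is either some $v_i$ or a vertex live just before some $v_i$. There are at most $kc$ such vertices. Apply Lemma 3.7(c) to $H$. ∎

The next step adapts an idea of Gupta et al. [10], who improve a solution to a vertex deletion problem by separating its own vertices from one another.

**Lemma 5.5.** *For every CDAG and every $U$,*
$$\varphi_{S+U}\le4\,\mathcal M_S+\Big(2+\frac{10S}{U}\Big)\mathcal W_S .$$

*Proof.* Let $F$ be a smallest $(S+U)$-spill set. Take the partition (3) with $T=S$ and $M=4S$. Its in-sets have total size at most $2\mathcal M_S+|F|/2$.

By (2), every part has width less than $5S+U$. Lemma 5.4 and superadditivity give
$$\sum_i\varphi_{S+U}(G[P_i])\le\frac{5S+U}{U}\sum_i\mathcal W(P_i)\le\frac{5S+U}{U}\,\mathcal W_S .$$
By Lemma 3.7(c),
$$|F|=\varphi_{S+U}\le2\mathcal M_S+\frac{|F|}{2}+\frac{5S+U}{U}\,\mathcal W_S .$$
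Rearranging proves the claim. ∎

### 5.3 The constant-factor converse

**Theorem 5.6.** *Every CDAG satisfies $\mathcal B_S\le R_S$. Moreover, for all positive integers $U$ and $k$:*

*(a) $R_{8S}\le10\,\mathcal B_S$;*

*(b) $R_{2S+3U}\le(1+S/U)(7+10S/U)\,\mathcal B_S$;*

*(c) $R_{36k^2S}\le(1+2/k)\,\mathcal B_S$.*

*Proof.* The first claim follows from Lemmas 3.7(a) and 5.2. Lemma 5.5 gives $\varphi_{S+U}\le(6+10S/U)\mathcal B_S$, and in particular $\varphi_{2S}\le16\mathcal B_S$. We apply Lemma 5.3 three times.

For (a), take $K=2S$, $T=S$ and $M=4S$. For (b), take $K=S+U$ and $T=M=U$. For (c), take $K=2S$, $T=kS$ and $M=16k(k+1)S$. In the last case the cache size is $(16k^2+17k+3)S\le36k^2S$. ∎

If multiplying the cache size by 8 reduces $R_S$ by at most a constant factor, then (a) gives $\mathcal B_S=\Theta(R_S)$ at the same cache size. Under a similar condition, wavefronts and decomposition are not needed at all.

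**Theorem 5.7.** *For every CDAG and every integer $t\ge0$,*
$$R_{(6t+1)S}\le4\,\mathcal M_S+2^{-t}R_S .$$

*Proof.* For $K\ge S$, apply Lemma 5.3 with $T=S$ and $M=4S$, and use $\varphi_K\le R_K$. This gives $R_{K+6S}\le2\mathcal M_S+R_K/2$. Iterate $t$ times from $K=S$. ∎

Hence $R_{(6t+1)S}\ge2^{1-t}R_S$ implies $\mathcal M_S\ge2^{-t-2}R_S$. Suppose a family of CDAGs obeys a law $R_S=\Theta(f(N)/S^{\alpha})$ for cache sizes from $S$ up to a sufficiently large constant multiple of $S$. Then the hypothesis holds for some constant $t$. For such a family, a single marked partition of the whole CDAG yields a bound of the right order.

## 6 Limits of the Three Lemmas

### 6.1 Stacks and hubs

Fix $m\ge2$, a height $\ell$, and multiplicities $N_{ij}\ge1$ for distinct $i,j\in\{1,\dots,m\}$. Put $b=\sum_{i\ne j}N_{ij}$. Take $N_{ij}$ stacks of *type* $(i,j)$, each of height $\ell$, as defined in Section 2. For each $i$, add:

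- a *hub* $z_i$;
- a tree directed toward $z_i$, whose leaves are the vertices $a_\ell$ of the stacks of type $(i,\cdot)$;
- a tree directed away from $z_i$, whose leaves are the vertices $c_\ell$ of the stacks of type $(\cdot,i)$.

The trees share only their hubs. Their non-leaf vertices form the *skeleton*, which we require to have at most $2b$ vertices. Binary trees meet this requirement and make all in-degrees and out-degrees at most 2. The inputs are the $b$ vertices $a_1$.

All $a$-vertices of a stack of type $(i,j)$ precede $z_i$, and all its $c$-vertices follow $z_j$. Therefore:

> $(\ast)$ Whenever $z_i$ has been computed and $z_j$ has not, all $a$-vertices of all stacks of type $(i,j)$ are live.

The partition lemma cannot detect this constraint on any subgraph.

**Lemma 6.1.** *If $S\ge7b$, then the right-hand side of (P) is at most 0 for every subgraph $H$, every set $J$ of its sources, and every $T$.*

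*Proof.* We must show that $h_{S+T}(H,J)\le1+|J|/T$. Adding the missing vertices to $H$ as isolated vertices does not decrease this number, so we assume that $H$ contains all vertices.

*Blocks.* Level $k$ of a stack is $\{a_k,c_k\}$. Cut the stack between levels $k$ and $k+1$ whenever $H$ lacks at least one of the two edges joining them. This divides each stack into *blocks*. Only the lowest $a$-vertex and the highest $c$-vertex of a block can be sources of $H$.

Merge the skeleton and the top blocks of all stacks into one block, the *core*. Every block now has at most $4b$ sources. Edges between blocks join only consecutive blocks of a stack, with at most one edge for each such pair.

*Ordering the blocks.* List the blocks of one stack from bottom to top, ending with the core. Reverse each maximal run of consecutive blocks joined by downward edges. All edges between these blocks now point forward. Each gap in the list is crossed by at most three of them: one inside a run, one entering that run, and one leaving it.

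Merge the $b$ lists, preserving the order of each. First come the blocks that precede the core, then the core, then the others. At most $3b$ edges leave any prefix of the merged list.

*The partition.* Scan this list and close a group of blocks as soon as it contains at least $T$ vertices of $J$. There are at most $1+|J|/T$ groups, each with fewer than $T+4b$ vertices of $J$. Remove $J$ from each group. The in-set of the resulting part consists of vertices of $J$ in the group, and of at most $3b$ vertices of earlier groups. Its size is at most $T+7b\le S+T$. ∎

### 6.2 A logarithmic gap

In this subsection the trees are binary, and
$$N_{ij}=\big\lfloor m^2/|i-j|\big\rfloor,\qquad\ell=b .$$
Then $N_{ij}\ge m$, $b=(2+o(1))\,m^3\ln m$ and $n=(2+o(1))\,b^2$. A subgraph *owns* the index $i$ if $z_i$ has both a predecessor and a successor in it.

**Lemma 6.2.** *If $O$ is the set of indices owned by $H$, then $w(H)\le5b+2m^2b\,|O|$.*

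*Proof.* We execute the $a$-side of each stack without interruption, and likewise its $c$-side, skipping vertices absent from $H$. Sides are executed in order of the following dates. For a stack of type $(i,j)$:

- The $c$-side has date $j+\frac13$ if $j\in O$, and date 0 otherwise.
- If $i,j\in O$ and $i<j$, the stack is *split* and its $a$-side has date $i-\frac13$.
- Otherwise, the $a$-side is executed immediately before the $c$-side, at the same date.

For each $i\in O$, every $a$-side of type $(i,\cdot)$ has date less than $i$, and every $c$-side of type $(\cdot,i)$ has date greater than $i$. Any path of $H$ from one stack to another passes through an owned hub. So this order respects reachability, and inserting the skeleton vertices extends it to a topological order of $H$.

Consider a prefix, and let $p$ be the integer nearest to the date of its last stack vertex. The skeleton, the vertices $a_\ell$ and the current stack account for at most $2b+b+2b$ live vertices. Every other live vertex is an $a$-vertex of a split stack of type $(i,j)$ with $i\le p\le j$.

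At most $r+1$ such pairs $(i,j)$ have ranks in $O$ that differ by $r$, and each has $j-i\ge r$. The number of these stacks is thus at most
$$m^2\sum_{r=1}^{|O|-1}\frac{r+1}{r}\le2m^2|O| .$$
Each of them has $\ell=b$ vertices on its $a$-side. ∎

**Theorem 6.3.** *There is an infinite family of CDAGs with in-degrees and out-degrees at most 2, and cache sizes $S=\Theta(\sqrt n)$, such that*
$$R_{S'}=\Omega(\log n)\cdot\big(|I|+\mathcal L_S\big)\qquad\text{for all }S\le S'\le S^{5/4}.$$

*Proof.* Take the graphs above with $S=7b$. An owned hub is may-spill, so the subgraphs of a decomposition own disjoint sets of indices. Lemmas 6.1 and 6.2 give
$$|I|+\mathcal L_S\le b+2m^3b .$$

Now consider a game with $S'\le mb/2$ pebbles. For large $m$, this covers all $S'\le S^{5/4}$. For each pair $\{i,j\}$, name the indices so that $z_i$ is computed first. By $(\ast)$, at least $N_{ij}b-S'\ge N_{ij}b/2$ vertices of the stacks of type $(i,j)$ are loaded. Different pairs concern different vertices, and $\sum_{i<j}N_{ij}=b/2$. Hence $R_{S'}\ge b^2/4$, and
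$$\frac{R_{S'}}{|I|+\mathcal L_S}\ge\frac{b}{8m^3+4}=\Big(\frac14+o(1)\Big)\ln m=\Omega(\log n).\qquad∎$$

The logarithmic factors on the number of loads in Corollary 4.3 and Theorem 4.4 are therefore of optimal order. Also, Theorem 5.6 fails without marks.

### 6.3 An affine example

Existing methods do not compute $w(H)$. They estimate it in one of two ways.

1. IOLB counts disjoint paths from a set $V_1$ to a set $V_2$, where every vertex of $V_2$ is reachable from every vertex of $V_1$ [14, Sec. 6.1].
2. Elango et al. [6] take the smallest possible wavefront at the moment a chosen vertex $x$ is computed, counting $x$ itself.

Neither estimate exceeds the largest number of ancestors of a vertex, where a vertex counts as its own ancestor. In the first, $V_1$ consists of ancestors of any vertex of $V_2$. In the second, the ancestors of $x$ can be executed first.

**Proposition 6.4.** *There is an affine program with $\Theta(N^3)$ operations for which $Q_S=\Theta(N^3)$ at $S=7N^2$, while decomposition, (P) and these two estimates prove no more than $Q_S\ge N(N-1)$.*

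*Proof.* Consider the following program, whose inputs are the values `a[i][j][0]` for $i\ne j$.

```c
for (i = 0; i < N; i++) {
  z[i] = 0;
  for (j = 0; j < N; j++) if (j != i) {
    for (k = 1; k < N; k++) a[i][j][k] = f(a[i][j][k-1]);
    z[i] += a[i][j][N-1];
  }
}
for (i = 0; i < N; i++)
  for (j = 0; j < N; j++) if (j != i) {
    c[i][j] = g(z[j], a[i][j][N-1]);
    for (k = N-2; k >= 0; k--) c[i][j] = g(c[i][j], a[i][j][k]);
  }
```

With the constant 0 omitted, its CDAG is that of Section 6.1 with $m=\ell=N$ and all $N_{ij}=1$. Lemma 6.1 shows that (P) contributes nothing. Every vertex has at most $N^2+2N-1<S$ ancestors, so the two estimates contribute nothing on any subgraph. Only the $N(N-1)$ compulsory loads remain.

On the other hand, apply $(\ast)$ when exactly $\lfloor N/2\rfloor$ hubs have been computed. It gives $w(G)\ge N\lfloor N^2/4\rfloor$, so $R_S\ge N^3/4-O(N^2)$. The matching upper bound holds because every operation has at most two operands. ∎

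## 7 Related Work

The partition method is due to Hong and Kung [11]. Elango et al. [6] use decomposition, input tagging and wavefronts in a model without recomputation, and they stress that partitions and wavefronts detect different structures. We study these lemmas in the form given by Olivry et al. [14], where the wavefront bound is a minimum over schedules of a maximum over time. Proposition 6.4 shows that this form can be much stronger than the earlier one.

Later work has strengthened automated bounds for particular classes of programs, such as those with simple overlapping accesses [12] or with the hourglass pattern [7]. The hourglass method improves the estimate of the size of a part in (P), so the limits of Section 6 apply to it as well.

To our knowledge, no converse valid for arbitrary CDAGs was known for these lemmas. The closest results are the following.

1. Carpenter et al. [5] give a polynomial-time algorithm for pebbling without recomputation on graphs of bounded out-degree. It loses a factor $O(\log^{3/2}n)$ in both cache size and I/O. Our factors are smaller and Theorem 5.6 needs no bound on the out-degree, but our proofs do not give a polynomial-time algorithm.
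2. Agrawal et al. [1] relate cache-efficient scheduling to graph partitioning, with a constant-factor larger cache, for classes of streaming applications.
3. Bilardi and De Stefani [4], extending [3], exhibit graphs on which Hong and Kung's method gives only a trivial bound, and they propose a more general method. They also ask whether their visit technique always yields a tight bound on the pebbling number. That question concerns space with recomputation, and we do not address it.

Several ingredients of our proofs come from elsewhere. Delimiting segments by counting chosen vertices is standard in bounds for fast matrix multiplication [2, 15]. Lemma 5.2 is a simple variant of that argument, and our contribution is its converse. Splitting a graph so as to balance a packing number, as in Lemma 4.1, is familiar from Erdős–Pósa theorems; see, for example, [8].

The self-improving step of Lemma 5.5 follows the scheme that Gupta et al. [10] use for treewidth deletion in undirected graphs, which itself builds on separators from [9]. Finally, Moshkovitz and Shapira [13] show that the logarithmic loss of recursive separation in undirected graphs is essentially unavoidable. Theorem 6.3 is in the same spirit, but it relies on precedence constraints and must also defeat the partition lemma.

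## 8 Conclusion

Without recomputation, partitioning, wavefronts and decomposition account for the I/O complexity of every CDAG up to logarithmic factors in loads and cache size. The factor in loads cannot be removed. With marked partitions, both factors become absolute constants. Any larger gap between a bound and a schedule can therefore be narrowed by a better schedule or by a better application of these same lemmas.

We do not know whether Theorem 4.4 holds with a cache of size $O(S)$, or whether the factor 2 in the cache size of Theorem 5.6(b) is necessary. It also remains open how to find good subgraphs and marks automatically for useful classes of affine programs.
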